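# The Type of a Darboux Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Darboux point is of Type 1 if optimal trajectories continue to exist beyond it, and of Type 2 if they cease to exist. It is shown that no Borel condition on the coefficients of a polynomial Lagrangian distinguishes the two types, or characterizes the existence of a minimizer. For integer coefficients, no arithmetical condition does so. This holds for absolutely continuous trajectories in a sufficiently large fixed dimension, both for convex noncoercive Lagrangians and for coercive nonconvex ones. The extremals concerned are nonsingular straight lines without conjugate points. Along a family of such lines, the initial points beyond the Darboux point which admit a minimizer can form any analytic (Suslin) subset of a box. The possible distributions of the two types are determined exactly. For an explicit family of problems, the assertion that the Type-1 points always form a Lebesgue measurable set is independent of ZFC, if ZFC is consistent.

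**Key Words.** Calculus of variations, Darboux point, existence of optimal controls, analytic sets, undecidability.

## List of Symbols

$J$: cost functional
$L$: Lagrangian
$V$: infimum of the cost
$t_D$: Darboux point
$x^*_\lambda$: extremal with label $\lambda\in[0,1]^k$
$K$: the box $[-6,-5]\times[0,1]^k$ of pairs $(t_0,\lambda)$
$\Lambda_1,\Lambda_2$: sets of labels of Type 1, Type 2
$\mathcal N$: set of irrational numbers in $(0,1)$

## 1. Introduction

Méreau and Powers (Ref. 1) introduced the Darboux point, at which an extremal ceases to be globally optimal, in order to close the gap between necessary and sufficient conditions. They found that a better optimal trajectory may take over there (Type 1), or that the problem may be left without a solution (Type 2). Under normality and compactness assumptions, they proved that a Type-1 point is conjugate or is the origin of a second optimal trajectory. They found no corresponding property for Type 2.

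To recognize the type, one needs a necessary and sufficient condition for the existence of a minimizer. Tonelli's theorem gives a sufficient condition: convexity together with coercivity in the velocity (Ref. 2). Each hypothesis can be weakened in particular classes of problems (Refs. 3–4). The question considered here is whether a complete criterion is possible when only one of the two is kept, at least for polynomial data.

The answer is negative in both cases. When the infimum is a Borel function of the initial point, the set of initial points admitting a minimizer is analytic. We prove that polynomial problems impose no further restriction on this set along the families of extremals constructed below. In particular, the set need not be Borel. This rules out every criterion assembled from countably many inequalities and limits of continuous functions of the data.

The closest earlier work is of two kinds. First, many questions about polynomial differential equations are algorithmically undecidable, including solvability (Refs. 5–6) and stability (Refs. 7–8). Such theorems exclude an algorithm, but by themselves they do not exclude a criterion involving limits. Second, descriptive set theory has been applied to differential equations with arbitrary continuous data (Ref. 9), and non-Borel phenomena are familiar in dynamic programming with arbitrary Borel data (Ref. 10). Here the data have only finitely many coefficients. I know of no earlier non-Borel existence set for a polynomial variational problem.

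Several devices are borrowed. The zeros of the sine are used to single out integers, as in Ref. 11. Infinite tables are stored in a few real constants, as in Ref. 12. The two mechanisms of nonattainment are the classical ones of concentration and oscillation (Ref. 2).

Section 2 contains the definitions. The existence sets are constructed in Section 3, and the consequences for the two types are drawn in Section 4. Everything is built on the following scalar problem, a polynomial relative of Melbourne's problem (Ref. 1, Example 4.1).

**Example 1.1.** Let $f(z)=2-z+25(1-z)^2$, which is positive for all $z$. Minimize

$$J_0=\int_{-T}^0 L_0\,dt,\qquad L_0=z^2\,[\dot z^2+f(z)^2],\qquad z(-T)=z(0)=1. \tag{1}$$

The extremal $z\equiv1$ has cost $T$. A competitor, which we call the *dive*, descends to $z=0$ with $\dot z=-f(z)$, rests there, and returns with $\dot z=f(z)$. The descent and the ascent each last

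$$T_1=\int_0^1\frac{dz}{f(z)}<\frac{\pi}{10}<\frac13,$$

and the cost of the dive is $4\int_0^1z^2f\,dz=5$. We claim that:

(i) if $T<5$, the only minimizer is $z\equiv1$;

(ii) if $T=5$, the minimizers are $z\equiv1$ and the dive;

(iii) if $T>5$, the only minimizer is the dive.

To verify this, put $F=zf=1+(1-z)^2(25z-1)$. Then $F$ increases from 0 to 1 on $[0,1/25]$, and $F\ge1$ for $z\ge1/25$. Let $T\ge5$, and let $\zeta$ be the minimum of an admissible $z(t)$.

If $\zeta\ge1/25$, then $J_0\ge T$, with equality only for $z\equiv1$.

If $\zeta\le0$, the inequality $L_0\ge2z^2f|\dot z|$ gives $J_0\ge5$. Equality requires $z$ to fall monotonically to 0 and then rise monotonically, with $|\dot z|=f$ where $z\ne0$. This is the dive.

If $0<\zeta<1/25$, let $\mu=F(\zeta)^2$. Along the trajectory, $L_0\ge\mu+2z|\dot z|\sqrt{F^2-\mu}$. Since $\sqrt{(F^2-\mu)_+}\ge F-\mu/F$ on $(0,1]$,

$$J_0\ge\mu T+4\int_0^1z\sqrt{(F^2-\mu)_+}\,dz\ge5+\mu(T-4T_1)>5 .$$

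This proves (ii) and (iii). Statement (i) follows from (ii) by extending a competitor with the constant value 1.

## 2. Definition of the Types

We minimize

$$J=\int_{t_0}^0L(t,x,u)\,dt,\qquad \dot x=u,$$

where $L\ge0$ is continuous. The admissible trajectories are the absolutely continuous ones with $x(t_0)$ given and $x(0)$ in a given closed set. We call $L$ *convex* if it is convex in $u$, and *coercive* if $L\ge C^{-1}|u|^2-C$ for a constant $C>0$.

**Definition 2.1.** A time $t_D$ is the *Darboux point* of an extremal $x^*$ if $x^*$ is optimal on $[t,0]$ for $t>t_D$ and is not optimal on $[t,0]$ for $t<t_D$. The point is of *Type 1* if an optimal trajectory from $(t_D-\epsilon,x^*(t_D-\epsilon))$ exists for every sufficiently small $\epsilon>0$. It is of *Type 2* if none exists for any sufficiently small $\epsilon>0$. Otherwise, it is *mixed*.

**Remark 2.1.** Type 1 has the meaning used in Theorem 4.1 of Ref. 1. That paper does not discuss mixed points, which will be seen to occur.

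We use the following terminology (Ref. 13). A $G_\delta$ set is a countable intersection of open sets. A set is *analytic* if it is the projection of a Borel subset of a product of Polish spaces. Every analytic subset of a box $K$ is the projection of a closed subset of $K\times\mathcal N$, hence of a $G_\delta$ subset of $K\times(0,1)$. Some analytic subsets of $[0,1]$ are not Borel.

Complements of analytic sets are *coanalytic*. A set is $\boldsymbol\Pi^1_2$ if it has the form

$$\{\lambda:(\lambda,s)\in B\ \text{ for all }s\in(0,1)\},\qquad B\text{ analytic}. \tag{2}$$

These three classes are closed under countable unions, countable intersections, and Borel preimages.

**Theorem 2.1.** Let $x^*_\lambda(t)$ be a continuous family of extremals with a common Darboux point $t_D$. Assume that the infimum $V(t_0,\lambda)$ of the cost from $(t_0,x^*_\lambda(t_0))$ is a Borel function. Then the set $E$ of pairs $(t_0,\lambda)$ for which it is attained is analytic. Moreover, $\Lambda_1$ is $\boldsymbol\Pi^1_2$ and $\Lambda_2$ is coanalytic.

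**Proof.** Rescale $[t_0,0]$ to $[0,1]$. The admissible triples $(t_0,\lambda,x)$, with the $W^{1,1}$ topology on $x$, form a Polish space. The cost is lower semicontinuous on this space, by Fatou's lemma. Hence the set where $J=V$ is Borel, and its projection $E$ is analytic.

For each positive integer $n$, the labels with $(t_D-s/n,\lambda)\in E$ for all $s\in(0,1)$ form a $\boldsymbol\Pi^1_2$ set. Those for which this holds for no $s\in(0,1)$ form a coanalytic set. Taking the unions over large $n$ gives $\Lambda_1$ and $\Lambda_2$. □

## 3. Existence of a Minimizer beyond a Darboux Point

The plane $z=0$ in Example 1.1 can be traveled at no cost. We add coordinates so that a trajectory which dives can avoid further cost only by solving infinitely many arithmetical problems there.

Let $P$ be a finite system of real polynomials $P_j(\tau,\lambda,y,m)$, where $\tau,y\in\mathbb R$, $\lambda\in\mathbb R^k$, $m\in\mathbb R^\nu$, and $k\ge0$.

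**Definition 3.1.** $G_P$ is the set of $(\tau,\lambda,y)$ with $|y|<1$ for which the inequalities $P_j(\tau,\lambda,y,m)>0$ have common solutions $m\in\mathbb Z^\nu$ with $|m_1|$ arbitrarily large.

Put $\sigma=-1-t$. Let $Q_1,\dots,Q_N$ be the polynomials $P_j$ together with $1-y^2$ and $\sigma^2m_1^2-1$. Choose an integer $d$ such that $2d$ exceeds their degrees in $m$, and set

$$\hat Q_j=w_0^{2d}\,Q_j(t,\tau,\lambda,y,w_1/w_0,\dots,w_\nu/w_0).$$

Each $\hat Q_j$ is a polynomial which vanishes when $w_0=0$.

The state is $x=(z,\tau,\lambda,X)$. The vector $X$ consists of scalars $y,h,\kappa,\omega,r,g,c$, a vector $b\in\mathbb R^2$, and the *counter variables*

$$a,\qquad p_i,q_i,w_i\quad(0\le i\le\nu),\qquad s_j\quad(0\le j\le N).$$

We abbreviate

$$S=\sigma^3+r^2,\qquad v=\sigma^6h^2+\sigma^2g^2, \tag{3}$$

and write $\dot v$ for the total time derivative of $v$. Consider the equations

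$$\dot\lambda=0,\quad \dot\tau-z(\dot z+f)-h\omega=0,\quad S\omega=0,\quad \dot h-\sigma\kappa^2=0,\quad h\dot y=0, \tag{4}$$

$$p_i^2+q_i^2-a^2=0,\quad p_i\dot q_i-q_i\dot p_i-a\dot w_i=0,\quad q_i\dot a=0,\quad w_i\dot a=0, \tag{5}$$

$$|b|^2q_i=0,\quad |b|^2(16a^2-w_0^2-s_0^2)=0,\quad |b|^2(\hat Q_j-|b|^{2d}-s_j^{2d})=0, \tag{6}$$

for $0\le i\le\nu$ and $1\le j\le N$.

For the convex problem, we add

$$\sigma\dot b_1-c=0,\qquad S(c-\sigma)\dot v=0, \tag{7}$$

and define

$$L_{\rm cvx}=L_0+z^2|\dot X|^2+\text{the sum of the squares of the left sides of (4)–(7)}.$$

These left sides are affine in the velocities. Thus $L_{\rm cvx}$ is convex and quadratic in $u$, and its Hessian in $u$ is positive definite wherever $z\neq0$.

For the coercive problem, we adjoin a state $e\in\mathbb R^2$, put $U=(\dot X,\ \dot\tau-z(\dot z+f))$, and replace (7) by

$$S(\dot v^2-|\dot b|^2)=0,\qquad \dot z(\dot z^2-f^2)=0,\qquad |\dot e|^2+|U|^4-M^2|U|^2=0. \tag{8}$$

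The integer $M$ is an absolute constant, fixed below. Define

$$L_{\rm coe}=L_0+z^2(|\dot X|^2+|\dot e|^2)+\text{the sum of the squares of the left sides of (4)–(6), (8)}.$$

This Lagrangian is coercive. Indeed, the last square is at least $|\dot e|^2+|U|^2-C$. By considering $|z|\ge1$ and $|z|\le1$ separately, one obtains $z^2\dot z^2+\dot z^2(\dot z^2-f^2)^2\ge\dot z^2-C$. Finally, $\dot\tau^2\le3(|U|^2+L_0)$, and $|\dot\lambda|^2$ is one of the terms.

The terminal conditions are $z=1$, $\tau=0$, $X=0$, and $e=0$ when $e$ is present. The value $\lambda(0)$ may be left free or fixed at its initial value; the proofs are the same. We study the lines

$$x^*_\lambda(t):\qquad z=1,\quad\tau=t,\quad\lambda=\text{const},\quad X=0,\quad e=0,\qquad -6\le t\le0 .$$

**Lemma 3.1.** Let an absolutely continuous trajectory satisfy (5) and (6) almost everywhere, with $a(t_0)=0$. At any time at which $b\ne0$, there is an $m\in\mathbb Z^\nu$ such that $Q_j(t,\tau,\lambda,y,m)>0$ for all $j$.

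**Proof.** The equations without derivatives hold everywhere, by continuity. At the time considered, (6) gives $\hat Q_j>0$, so $w_0\neq0$. It also gives $|w_0|\le4|a|$ and $q_i=0$.

Let $I$ be the component of $\{a\ne0\}$ containing this time. On $I$, write $(p_i,q_i)=a(\cos\varphi_i,\sin\varphi_i)$, with $\varphi_i$ locally absolutely continuous. By (5),

$$\dot\varphi_i=\dot w_i/a=\frac{d}{dt}(w_i/a),$$

so $\varphi_i-w_i/a$ is constant on $I$. Since $a$ vanishes at the left end of $I$, we have $\dot a\ne0$ on a subset of $I$ of positive measure. Almost everywhere on that subset, $q_i=w_i=0$. The constant therefore belongs to $\pi\mathbb Z$.

At the time considered, $q_i=0$ now implies $w_i/a\in\pi\mathbb Z$. The bounds $0<|w_0|\le4|a|$ force $w_0=\pm\pi a$. Hence the numbers $m_i=w_i/w_0$ are integers, and $Q_j=\hat Q_j/w_0^{2d}>0$. □

**Theorem 3.1.** For every system $P$, both $L_{\rm cvx}$ and $L_{\rm coe}$ have the following properties.

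(i) Each $x^*_\lambda$ satisfies the minimum principle and the strengthened Legendre condition, and has no conjugate point.

(ii) For $-6\le t_0<0$, we have $V(t_0,\lambda)=\min(-t_0,5)$. The Darboux point of $x^*_\lambda$ is $t_D=-5$.

(iii) Let $(t_0,\lambda)\in K$ and $\bar y\in\mathbb R$. There is an optimal trajectory from $(t_0,x^*_\lambda(t_0))$, distinct from $x^*_\lambda$ and with $y(-1)=\bar y$, if and only if $(t_0,\lambda,\bar y)\in G_P$.

**Proof.** *Step 1: the extremals.* Every term added to $L_0$ is a sum of squares of polynomials vanishing along $x^*_\lambda$. Also, $F'(1)=0$ and $F''(1)>0$. Hence $L_x=L_u=0$ along $x^*_\lambda$. Since $L\ge1$ when $z=1$, the minimum principle holds with zero costate.

The second variation is at least

$$2\int\big[\delta\dot z^2+(\delta\dot\tau-\delta\dot z)^2+|\delta\dot\lambda|^2+|\delta\dot X|^2+|\delta\dot e|^2\big]\,dt,$$

and the same quadratic form bounds $L_{uu}$ from below. This proves (i).

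Put $T=-t_0$. The cost of $x^*_\lambda$ is $T$, and $L\ge L_0$. By Example 1.1, $V\ge\min(T,5)$, with equality for $T\le5$. From now on, $5\le T\le6$.

*Step 2: necessity.* Suppose that a trajectory distinct from $x^*_\lambda$ has cost 5. Then $z$ minimizes (1), and all the added terms vanish almost everywhere. If $z\equiv1$, these terms force the trajectory to be $x^*_\lambda$. Thus $z$ is the dive.

Before the ascent, $z(\dot z+f)=0$. For $t<-1$, we have $S>0$ and hence $\omega=0$. Therefore $\tau=t_0$ on $[t_0,-1]$. During the ascent, $z(\dot z+f)=2z\dot z$, whose integral is 1. The condition $\tau(0)=0$ thus becomes

$$\int_{t_0}^0h\omega\,dt=T-1. \tag{9}$$

In particular, $h\not\equiv0$. By (4), $h$ is nondecreasing before $t=-1$ and nonincreasing afterward. It vanishes at both ends, so $h(-1)>0$. It follows that $y$ has a constant value $\bar y$ near $t=-1$.

By (3), $v(-1)=0$, while $v>0$ just before $t=-1$. If $b$ vanished on an interval $(-1-\epsilon,-1)$, then either (7) or (8) would give $\dot v=0$ there, which is impossible. Hence $b\ne0$ at times increasing to $-1$.

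At these times, Lemma 3.1 gives $|\bar y|<1$ and integer solutions of $P_j(t_0,\lambda,\bar y,m)>0$ with $|m_1|>1/\sigma$. Therefore $(t_0,\lambda,\bar y)\in G_P$.

*Step 3: a minimizing sequence.* Fix any $\bar y\in(-1,1)$. Let $z$ be the dive and let $\lambda$ be constant. We describe $X$ as a function of $\sigma$. It will vanish outside $-1/2\le\sigma\le3$, and $z=0$ on this interval, so that $z^2|\dot X|^2=0$.

Choose a smooth, even $\kappa\not\equiv0$ supported in $(-1/4,1/4)$, and put

$$h(\sigma)=\int_\sigma^\infty s\,\kappa(s)^2\,ds .$$

Then $h(0)>0$, and $h=0$ for $|\sigma|\ge1/4$. Scale $\kappa$ so that $0\le h\le1$.

Choose $r$ of class $C^1$, equal to $|\sigma|^{3/2}$ on $[-1/4,0]$ and to zero outside $[-1/2,0]$. Then $S=0$ on $[-1/4,0]$. Let $\omega$ be the multiple of a fixed smooth bump in $(-1/4,0)$ for which (9) holds. Let $y$ be $\bar y$ times a fixed smooth cutoff, equal to 1 on $[-1/4,2]$ and supported in $(-1/2,3)$. Determine $\tau$ from (4). All of (4) now holds, and $\tau=t_0$ for $\sigma\ge0$.

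For $l=0,1,2,\dots$, let $I_l$ be the interval $2^{-l}<\sigma<2^{1-l}$, and let $I'_l$ be its closed middle third. Take a smooth staircase $\rho(\sigma)\ge0$ on $\sigma>0$ which is monotone on each $I_l'$ and locally constant elsewhere, with

$$\rho(2)=0,\qquad\rho(2^{-l})=16\cdot8^{-l}.$$

Then $2\sigma^3\le\rho\le128\sigma^3$ on $(0,1]$. Put

$$g=\sigma^{-1}\sqrt{\rho^2-\sigma^6h^2}\quad(\sigma>0),\qquad g=0\quad(\sigma\le0).$$

Thus $g$ is smooth and $v=\rho^2$ for $\sigma>0$. On $(0,1]$,

$$|g|\le C\sigma^2,\qquad|g'|\le C(\sigma+|\rho'|/\sigma). \tag{10}$$

Set $b=0$ and $c=0$ outside the intervals $I'_l$. There $S\dot v=0$, so (7) and the first equation of (8) hold. Inside $I'_l$, the construction depends on a small number $\epsilon_l>0$.

In the convex case, let $t_l$ be the time at the middle of $I'_l$. Take a smooth $\chi$ supported in $[-2,2]$, with $\chi(s)=s$ on $[-1,1]$. Put

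$$b_1=\epsilon_l\,\chi\big((t-t_l)/\epsilon_l\big),\qquad b_2=0,\qquad c=\sigma\dot b_1,$$

with $\epsilon_l$ small enough for the support to lie in $I'_l$. Let the step of $\rho$ take place within $|t-t_l|\le\epsilon_l$. There $c=\sigma$, so (7) holds. The variations of $b$ and $c$ on $I_l$ are $O(2^{-l})$, and that of $g$ is $O(4^{-l})$ by (10). These functions tend to zero as $\sigma\to0$, so they are absolutely continuous.

In the coercive case, put $c=0$ and use rescaled copies of one fixed step for $\rho$. Then $|\rho'|\le C\sigma^2$, and $g$ is of class $C^1$ by (10). On $I_l$, put

$$b=\epsilon_l(\cos\phi-1,\ \sin\phi),\qquad\phi=\big[v-v|_{\sigma=2^{-l}}\big]/\epsilon_l .$$

Choose $\epsilon_l$ so that the increment of $\phi$ across $I_l$ belongs to $2\pi\mathbb Z$. Arbitrarily small values of $\epsilon_l$ have this property. Then $b$ vanishes outside $I'_l$ and $|\dot b|=|\dot v|=O(\sigma^5)$. Hence $b$ is of class $C^1$, and the first two equations of (8) hold.

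For the moment, set all counter variables equal to zero. In the coercive case, it remains to define $e$. The components of $U$ constructed so far are bounded by an absolute constant. Fix $M$ so that $|U|<M$ whenever the vector of counter variables has speed at most 1. Put

$$R=|U|\sqrt{M^2-|U|^2},\qquad \dot e=R(\cos\psi,\sin\psi),\qquad\psi(t)=2\pi\int_{t_0}^tR\Big/\int_{t_0}^0R .$$

The last equation of (8) holds, $e$ returns to zero, and $z\dot e=0$.

In both cases, the only equations violated are the last ones in (6). The cost is

$$5+N\int_{t_0}^0|b|^{4d+4}\,dt,$$

which tends to 5 as $\sup_l\epsilon_l\to0$. This completes the proof of (ii). Step 2 now gives the necessity in (iii).

*Step 4: sufficiency.* Suppose that $(t_0,\lambda,\bar y)\in G_P$. For each $l$, choose a solution $m$ with $|m_1|>2^l$. All the functions $Q_j(t,t_0,\lambda,\bar y,m)$ are then positive on the closure of $I_l$.

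Construct a smooth solution of (5), with compact support in $I_l$, as follows.

(a) Raise $a=p_0=\dots=p_\nu$ from 0 to 1, keeping $q_i=w_i=0$.

(b) With $a=1$ and $(p_i,q_i)=(\cos w_i,\sin w_i)$, move $w_0$ to $\pi$ and $w_i$ to $\pi m_i$ for $i\ge1$.

(c) Hold these values on $I'_l$, and then retrace (b) and (a).

Multiply this solution by $\alpha_l>0$, which preserves (5). With a smooth cutoff $\beta$ supported in $I_l$ and equal to 1 on $I_l'$, set

$$s_0=\alpha_l\beta\sqrt{16-\pi^2},\qquad s_j=\beta\big[(\pi\alpha_l)^{2d}Q_j-|b|^{2d}\big]^{1/(2d)} .$$

Provided that the brackets are positive, (6) holds, because $b$ vanishes on $I_l\setminus I_l'$.

First choose $\alpha_l$ so small that, with $b$ replaced by zero, the vector of counter variables has $C^1$ norm less than $2^{-l}$ on $I_l$. As $\epsilon_l\to0$, the function $b$ tends uniformly to zero with bounded derivative, so $|b|^{2d}\to0$ in $C^1$. For small $\epsilon_l$, the brackets are therefore positive and the bound $2^{-l}$ persists.

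The counter variables, extended by zero, are thus of class $C^1$ on $[t_0,0]$, with speed at most 1. In the coercive case, define $e$ as in Step 3. All the added terms vanish, so the cost is 5. Since $y(-1)=\bar y$, this proves (iii). □

**Remark 3.1.** For $L_{\rm coe}$, the trajectories constructed have uniformly bounded controls, which are continuous except at the two corners of the dive. All the realization results for $L_{\rm coe}$ therefore hold also in the classical class of piecewise continuous controls.

**Example 3.1.** Take $k=1$ and the single inequality $m_1^4(m_1\lambda-m_2)^2<1$. The Darboux point is of Type 1 if $|\lambda-m_2/m_1|<|m_1|^{-3}$ has solutions with $|m_1|$ unbounded, and of Type 2 otherwise. Thus it is of Type 1 for rational numbers and Liouville numbers, but of Type 2 for almost every $\lambda$.

One explicit system is enough to produce every $G_\delta$ set. Write $\eta=(\tau,\lambda,y)\in\mathbb R^{k+2}$. For $\theta=(\theta_0,\dots,\theta_{k+3})$, put $\gamma_i=\theta_im_1-m_{i+3}$. Let $P_\theta$ be the system

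$$m_1>0,\qquad(m_2^2-99m_1^2-1)^2<1,\qquad16\gamma_0^2<1, \tag{11}$$

$$4\gamma_i^2<1\quad(1\le i\le k+3),\qquad\sum_{i=1}^{k+2}(\eta_i-20\gamma_i)^2<\gamma_{k+3}^2 . \tag{12}$$

**Lemma 3.2.** Every $G_\delta$ set $G\subset K\times(0,1)$ equals $G_{P_\theta}$ for some $\theta\in\mathbb R^{k+4}$.

**Proof.** Write $G$ as the intersection of a decreasing sequence of nonempty open sets $O_n\subset(-7,7)^{k+2}$. Using a compact exhaustion, cover each $O_n$ by countably many open balls of radius at most $1/10$, whose triples lie in $O_n$ and cover each point only finitely often. List the balls of all these covers as $B_1,B_2,\dots$, keeping repetitions. Whenever $B_j\subset\tilde B_j\subset3B_j$, we have

$$G=\{\eta:\eta\in\tilde B_j\text{ for infinitely many }j\}. \tag{13}$$

We use the following observation. Let $H_j$ be closed intervals of length at most 1, and let $n_j>0$ satisfy $n_{j+1}|H_j|\ge2n_j$. Then some real $\vartheta$ satisfies $n_j\vartheta\in H_j+\mathbb Z$ for every $j$. Indeed, multiplication by $n_{j+1}$ takes an interval of length $|H_j|/n_j$ onto an interval containing an integer translate of $H_{j+1}$. Nested intervals then give $\vartheta$.

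By the theory of Pell's equation, the first two conditions in (11) restrict $m_1$ to the sequence $N_1,N_2,\ldots=1,20,399,\dots$. It satisfies $N_{n+1}=20N_n-N_{n-1}\ge19N_n$.

Let $B_j$ have center $o_j$ and radius $r_j$. Choose a small closed cube in $(-1/2,1/2)^{k+3}$, centered at $(o_j/20,\,2r_j)$. Make it so small that, for $(\gamma_1,\dots,\gamma_{k+3})$ in this cube, the last inequality in (12) defines a ball between $B_j$ and $3B_j$.

Select a subsequence $n_j$ of $(N_n)$ which grows fast enough for the observation to apply to the sides of these cubes. We obtain $\theta_1,\dots,\theta_{k+3}$ such that $n_j(\theta_1,\dots,\theta_{k+3})$ lies in the $j$th cube modulo integers.

Apply the observation again, now to the whole sequence $(N_n)$. Use $[-1/8,1/8]$ for the selected terms and $[3/8,5/8]$ for the others. With the resulting $\theta_0$, the conditions (11) are solvable exactly when $m_1$ is one of the $n_j$. For $m_1=n_j$, the first conditions in (12) determine the remaining integers, and the last says that $\eta$ belongs to a ball $\tilde B_j$ as above. The result follows from (13). □

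**Theorem 3.2.** Let $L_\theta$ be either of the two Lagrangians associated with $P_\theta$, with $d=3$. It is a polynomial in $(\theta,t,x,u)$ with integer coefficients. For every analytic set $A\subset K$, there is a $\theta$ with the following property: for $(t_0,\lambda)\in K$, an optimal trajectory distinct from $x^*_\lambda$ exists if and only if $(t_0,\lambda)\in A$. In particular, for $t_0<-5$, the problem has a solution exactly when $(t_0,\lambda)\in A$.

**Proof.** Write $A$ as the projection of a $G_\delta$ subset of $K\times(0,1)$. Apply Lemma 3.2 and Theorem 3.1. □

For $k=1$, the convex problem has 48 state variables and the coercive problem has 50.

## 4. Distribution of Type 1 and Type 2

Throughout this section, each statement holds for the convex and for the coercive construction, unless one is specified. We first show that the restrictions in Theorem 2.1 are the only ones.

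**Theorem 4.1.** Two subsets $\Lambda_1,\Lambda_2$ of $[0,1]^k$ are the sets of Type-1 and Type-2 labels for some $L_\theta$ if and only if they are disjoint, $\Lambda_1$ is $\boldsymbol\Pi^1_2$, and $\Lambda_2$ is coanalytic. Moreover, the labels for which a second optimal trajectory starts at the Darboux point can simultaneously be prescribed to form any analytic set $\Lambda_0$.

**Proof.** Necessity follows from Theorems 2.1 and 3.1(ii).

Conversely, represent $\Lambda_1$ in the form (2). For $t_0<-5$, let $s(t_0)$ be the fractional part of $1/(-5-t_0)$. Let $A$ consist of $\{-5\}\times\Lambda_0$ and of the pairs in $K$ with $t_0<-5$ such that

$$\lambda\notin\Lambda_2\qquad\text{and}\qquad\big[\,s(t_0)=0\ \text{ or }\ (\lambda,s(t_0))\in B\,\big].$$

This set is analytic, so Theorem 3.2 applies.

The function $s$ takes every value in $[0,1)$ on every interval $(-5-\epsilon,-5)$. If $\lambda\in\Lambda_1$, a minimizer exists for all $t_0\in[-6,-5)$. If $\lambda\in\Lambda_2$, it exists for none. For every other label, both existence and nonexistence occur arbitrarily near $t_D$, and the point is mixed. □

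**Comment 4.1.** Our extremals have no conjugate points. Taking $\Lambda_0$ empty shows that Theorem 4.1 of Ref. 1 does not extend to the present setting without its additional assumptions. The presence of a second optimal trajectory at $t_D$ gives no information about the type.

**Corollary 4.1.** There is a finite-dimensional space of polynomial Lagrangians in which, for fixed endpoints, the Lagrangians admitting a minimizer do not form a Borel set. No Borel set of coefficients separates Type 1 from Type 2 along a fixed extremal. Both statements hold already on a polynomial curve consisting entirely of convex, or entirely of coercive, Lagrangians.

**Proof.** Let $\Lambda\subset[0,1]$ be analytic and not Borel. Apply Theorem 3.2 with $k=1$ and $A=[-6,-5]\times\Lambda$. Take $t_0=-6$ and fix both endpoints. Translate the label coordinate so that its endpoint values are zero. The endpoints and the extremal are now independent of $\lambda$, while the coefficients depend polynomially on $\lambda$. A Borel set of either kind would have preimage $\Lambda$, which is impossible. □

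Even when every Darboux point is of Type 1, the optimal trajectories may admit no Borel synthesis.

**Corollary 4.2.** For $k=1$ and a suitable $\theta$, a minimizer exists for every $(t_0,\lambda)\in K$, but minimizers $x_\lambda$ starting at $t_0=-6$ cannot be chosen so that $x_\lambda(-1)$ is a Borel function of $\lambda$.

**Proof.** By a theorem of Novikov, there is a Borel set $B\subset[0,1]^2$ which projects onto $[0,1]$ and contains the graph of no Borel function (Refs. 10, 13). Write $B$ as the image of a continuous map $(\psi_1,\psi_2)$ on $\mathcal N$. Apply Lemma 3.2 to

$$G=[-6,-5]\times\{(\psi_1(y),y):y\in\mathcal N\}.$$

Existence follows from Theorem 3.1(iii). A Borel choice of minimizers would give the Borel function $\lambda\mapsto\psi_2(y_\lambda(-1))$, whose graph lies in $B$. □

**Corollary 4.3.** Consider the explicit convex Lagrangians $L_\theta$ with $k=1$. If ZFC, the usual system of axioms for set theory, is consistent, it neither proves nor refutes the following statement: for every $\theta\in\mathbb R^5$, the Type-1 labels form a Lebesgue measurable set.

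**Proof.** By Theorem 4.1, the statement is equivalent to the measurability of all $\boldsymbol\Pi^1_2$ subsets of $[0,1]$. This fails under Gödel's axiom of constructibility. By the Martin–Solovay theorem, it holds under Martin's axiom together with the negation of the continuum hypothesis. Each of these two hypotheses is consistent with ZFC if ZFC is consistent (Refs. 14–15). □

Real coefficients are not responsible for the absence of a criterion. To see this, consider trees of finite sequences of positive integers. A set $Z$ of natural numbers is $\Sigma^1_1$ if there is a uniformly computable sequence of trees $\mathcal T_n$ such that $n\in Z$ exactly when $\mathcal T_n$ has an infinite branch. Kleene proved that some such sets are not arithmetical, or even hyperarithmetical (Ref. 16, Chapter 16). In particular, they cannot be defined by any finite number of integer quantifiers applied to a decidable condition.

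**Theorem 4.2.** For every $\Sigma^1_1$ set $Z$, there is a polynomial $L(n;t,x,u)$ with integer coefficients and with the following properties. For each natural number $n$, it is one of the Lagrangians of Theorem 3.1 with $k=0$. The Darboux point $t_D=-5$ is of Type 1 if $n\in Z$ and of Type 2 otherwise. The fixed-endpoint problem on $[-6,0]$ has a minimizer if and only if $n\in Z$.

Consequently, no arithmetical or hyperarithmetical condition on the integer coefficients decides either the type or the existence of a minimizer.

**Proof.** To a node $(a_1,\dots,a_l)$, with $l\ge1$, associate the open interval between the continued fractions $[0;a_1,\dots,a_l]$ and $[0;a_1,\dots,a_l+1]$. A number lies in the intervals of arbitrarily long nodes of $\mathcal T_n$ exactly when it is irrational and its continued fraction is an infinite branch of $\mathcal T_n$.

Consider the integer tuples $(n,m_1,m_2,m_3,m_4)$ such that $m_4>0$ and $(m_2/m_4,\,m_3/m_4)$ is the interval of a node of $\mathcal T_n$ of length $m_1$. They form a recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem (Ref. 17), every such set is the projection of the set of integer zeros of an integer polynomial. Let $D(n,m)$ be such a polynomial, and take for $P$ the system

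$$D(n,m)^2<1,\qquad m_2<m_4y<m_3 .$$

Then $(\tau,y)\in G_P$ exactly when $y$ represents an infinite branch of $\mathcal T_n$, whatever the value of $\tau$. The result follows from Theorem 3.1. □

## 5. Conclusions

For polynomial problems, convexity and coercivity together guarantee a minimizer. If either is dropped, the initial points admitting a minimizer can form an arbitrary analytic set along a family of extremals. This happens although the extremals are nonsingular and free of conjugate points, and although the Darboux point and the infimum are known exactly. The two types of Ref. 1 can then be distributed in every way allowed by Theorem 2.1, and no Borel or arithmetical criterion separates them.

The examples are specially constructed and have many state variables. They do not exclude criteria for scalar problems, for generic problems, or for Lagrangians satisfying the strengthened Legendre condition everywhere. They show that some additional restriction is unavoidable in any Borel or arithmetical test for the type of a Darboux point.
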